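# Global Robustness of the Linear Quadratic Regulator With Control Constraints, and When It Fails

Claude

*Autonomous unpublished manuscript*

***Abstract*—The continuous time infinite horizon linear quadratic regulator with a compact convex input constraint is considered, for controllable and observable plants with no exponentially unstable modes. Its optimal feedback is shown to give input-to-state stability, on the whole state space, for disturbances that are small along the left eigenvectors of the imaginary eigenvalues. Under a uniqueness condition on an averaged dual problem, the same holds for all bounded measurement errors, and one sampling period gives nearly optimal cost from every initial state. Some condition is needed: a state matrix gives input-to-state stability for measurement errors, for all choices of the other data, if and only if its Jordan blocks on the imaginary axis have equal size. For a plant with six integrators and two saturated inputs, every sampling period leads to unbounded solutions.**

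***Index Terms*—Hamiltonian system, input constraints, input-to-state stability, linear-quadratic regulator, measurement errors, sampling.**

## I. Introduction

Bounded controls can steer every state of a controllable linear plant to the origin exactly when the plant has no exponentially unstable modes [1]. For such plants the constrained linear quadratic regulator ($\mathcal{CLQR}$) provides a globally stabilizing feedback [2], [3]. Goebel and Subbotin [3] proved that this feedback is locally Lipschitz, and implemented it from a table with a fixed sampling period. It appears to be unknown whether the stability remains global under disturbances, measurement errors, or sampling. That question is the subject of this paper.

General robustness theory [4], invoked in [3], gives margins that may shrink to zero as the initial state grows. The same is true of the robustness of receding horizon control of linear plants with convex constraints, proved in [5] alongside nonrobust nonlinear examples. A global result is available for neutrally stable discrete time plants, with a specially designed terminal cost [6]. For nonlinear plants, global stabilizability does not imply any global tolerance to sensor errors [7].

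Global robustness under saturation has otherwise been obtained by feedbacks built for the purpose. These include nested saturations [8], [9], passive linear laws for neutrally stable plants [10], scheduled gains [11], and dynamic controllers for sustained disturbances [12]. Those results do not concern the optimal feedback.

We prove the following under Assumption 2.1.

1) The optimal feedback always gives input-to-state stability for disturbances whose critical component is small. A global separation principle follows (Theorem 3.3, Corollary 3.4).
2) If an averaged dual problem has unique solutions, it also tolerates all bounded measurement errors, and short delays and sampling periods, globally (Theorem 3.7). The condition does not involve the weights.
3) A state matrix gives input-to-state stability for measurement errors, for all choices of the other data, exactly when its Jordan blocks on the imaginary axis have equal size (Theorem 4.2). With unequal sizes, arbitrarily small errors or arbitrarily fast sampling can cause divergence (Example 5.3).

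The margins are not computed explicitly, and the condition in 2) is not claimed to be necessary for an individual plant.

The arguments rest on the Hamiltonian description of the gradient of the value function given in [3]. Weighted dilations at infinity are a familiar tool for robustness [13], but here Jordan blocks of different sizes move on different time scales while competing for one input. We handle the scales one at a time, pairing the state with the dual state over the longer blocks only. The averaged support function that we use is known from the asymptotic theory of reachable sets; see [14]. Interpolation by maximal functions, used in Lemma 3.2, follows the idea of [15].

## II. Preliminaries and Scaling

The problem $\mathcal{CLQR}$ is to minimize

$$\int_0^\infty \ell(x,u)\,dt,\qquad \ell(x,u)=\tfrac12\,x\cdot Gx+\tfrac12\,u\cdot Ru,\qquad G=C^TQC,$$

subject to $\dot x=Ax+Bu$, $x(0)=\xi\in\mathbb R^n$, and $u(t)\in U$. Its optimal value is $V(\xi)$.

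*Assumption 2.1 (Standing Assumption):*

i) $Q$ and $R$ are symmetric and positive definite.

ii) $(A,B)$ is controllable and $(A,C)$ is observable.

iii) $U$ is compact and convex, with $0\in\operatorname{int}U$.

iv) No eigenvalue of $A$ has positive real part.

Then $V$ is finite everywhere. Put

$$\rho(q)=\max_{u\in U}\{q\cdot u-\tfrac12u\cdot Ru\},\qquad h(q)=\max_{u\in U}q\cdot u .$$

The first maximum is attained at $\nabla\rho(q)$, and $\nabla\rho$ is bounded, Lipschitz, and monotone.

We use the following facts from [3, Secs. II and III]. The function $V$ is convex and differentiable, and $\nabla V$ is locally Lipschitz. It is bounded below by a positive definite quadratic form, and equals that form near $0$. The optimal feedback is

$$F(x)=\nabla\rho(-B^T\nabla V(x)).$$

Along the optimal process, the dual state $p(t)=-\nabla V(x(t))$ satisfies

$$\dot x=Ax+Bu,\quad u=\nabla\rho(B^Tp),\quad \dot p=-A^Tp+Gx,\quad (x,p)\to0. \tag{1}$$

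Finally, the Hamilton–Jacobi equation holds:

$$\rho(-B^T\nabla V(x))=\tfrac12x\cdot Gx+\nabla V(x)\cdot Ax. \tag{2}$$

Below, $c$ is a positive constant that depends only on the data and may change from line to line.

Call a Jordan block *critical* if its eigenvalue is on the imaginary axis. In real Jordan coordinates, $x$ consists of a part $x^0$, on which $A$ is Hurwitz, and parts $x^k=(x^k_1,\dots,x^k_k)$ collecting the critical blocks of size $k$. We have

$$(Ax)^k_j=S_kx^k_j+x^k_{j-1},\qquad (-A^Tp)^k_j=S_kp^k_j-p^k_{j+1}, \tag{3}$$

where $S_k$ is skew-symmetric and $x^k_0=p^k_{k+1}=0$. The index $k$ runs over the sizes that occur.

By observability, $G$ is positive definite on each eigenspace of $A$. For each critical eigenvalue, order the Jordan chains by decreasing length and make their eigenvectors $G$-orthogonal by the Gram–Schmidt process. This only subtracts from a chain multiples of initial segments of earlier chains, so (3) is preserved. Since distinct frequencies average out,

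$$\lim_{T\to\infty}\frac1T\int_0^T e^{At}a\cdot Ge^{At}a'\,dt=0 \tag{4}$$

whenever $a$ has only the component $a^k_k$, $a'$ has only the component $a'^{\,i}_i$, and $i\ne k$. We work in these coordinates.

Let $Z_k$ be the space of vectors $p$ whose only nonzero components are $p^i_1$ with $i\ge k$, and let $Z=Z_1$. In invariant terms, $Z_k$ is spanned by the real and imaginary parts of the vectors in

$$\ker(A^T-\mathrm i\omega I)\cap\operatorname{range}(A^T-\mathrm i\omega I)^{k-1},\qquad\omega\in\mathbb R .$$

The critical component of a disturbance $d$ is measured by $|d|_Z=\max\{\eta\cdot d:\eta\in Z,\ |\eta|\le1\}$.

At amplitude $\lambda$, a block of size $k$ moves on the time scale $\lambda^{1/k}$. Accordingly, for $\lambda\ge1$ define

$$\|x\|_\lambda=\max\Big\{\frac{|x^0|}{\lambda},\ \max_{k,j}\frac{|x^k_j|}{\lambda^{j/k}}\Big\},\qquad 
\|p\|^*_\lambda=\max\Big\{\frac{|p^0|}{\lambda},\ \max_{k,j}\frac{|p^k_j|}{\lambda^{2-(j-1)/k}}\Big\},$$

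and put

$$N(x)=|x|+\sum_{k,j}|x^k_j|^{k/j}.$$

Changing $\lambda$ by a bounded factor changes both norms by a bounded factor. Also $\|x\|_{1+N(x)}\le1$, and

$$|x|\le c\lambda\|x\|_\lambda,\quad |p|\le c\lambda^2\|p\|^*_\lambda,\quad |x^k\cdot p^k|\le c\lambda^{2+1/k}\|x^k\|_\lambda\|p^k\|_\lambda^*. \tag{5}$$

*Lemma 2.2 (Scaled Observability):* Let $\dot x=Ax+f$ and $\dot p=-A^Tp+\tilde f$. Let $\langle\cdot\rangle$ be the average over $[t,t+T]$, where $T\ge1$. Then

$$\langle|x|^2\rangle\le c\langle x\cdot Gx+|f|^2\rangle,\qquad \langle|p|\rangle\le c\langle|B^Tp|+|\tilde f|\rangle, \tag{6}$$

$$T^{k-j}|x^k_j(t)|\le c\langle|x|+T^k|f^k_1|+T^{k-1}|f|\rangle, \tag{7}$$

$$T^{j-1}|p^k_j(t)|\le c\langle|p^k_1|+T^k|\tilde f^k|\rangle. \tag{8}$$

If $|f|\le c$, $T=\lambda^{1/k}$, and $1/T\le\theta\le1$, then

$$\|x^k(t)\|_\lambda\le c\big(\theta^{-k}\lambda^{-1}\langle|x|^2\rangle^{1/2}+\theta\big). \tag{9}$$

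*Proof:* For (6), sum the observability estimates for $(A,C)$ and $(-A^T,B^T)$ over subintervals of length between 1 and 2.

The functions $X_j(s)=T^{k-j}e^{-S_ksT}x^k_j(t+sT)$ satisfy $X_j'=X_{j-1}+r_j$ on $[0,1]$, with $|r_j|=T^{k-j+1}|f^k_j|$. This chain is observable from $X_k$, so $|X(0)|\le c\int_0^1(|X_k|+|r|)\,ds$. This gives (7). The same argument for the reversed chain gives (8). For (9), apply (7) on $[t,t+\theta T]$ and use the Cauchy–Schwarz inequality. ■

## III. Main Results

For $u\in U$ and $q=-B^T\nabla V(x)$, define the loss

$$\Gamma(x,u)=\rho(q)-q\cdot u+\tfrac12u\cdot Ru\ge0 .$$

By (2), every solution of

$$\dot x=Ax+Bu+d,\qquad u(t)\in U,\qquad x(0)=\xi \tag{10}$$

satisfies

$$\frac d{dt}V(x)=-\ell(x,u)+\Gamma(x,u)+\nabla V(x)\cdot d. \tag{11}$$

If $u=\nabla\rho(q')$, then $\Gamma=\rho(q)-\rho(q')-\nabla\rho(q')\cdot(q-q')$, and so

$$\Gamma(x,u)\le c\min\{|q-q'|,|q-q'|^2\}. \tag{12}$$

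The first term on the right of (11) need not dominate the last. For a double integrator with position output, at zero position and large velocity, $\ell$ is bounded while $\nabla V$ is large. We will instead bound $\nabla V$ by $N^2$ at infinity, and then bound $N^2$ by the cost in an integral sense.

*Theorem 3.1 (Growth of the Gradient):* For every $\xi$, with $\lambda=1+N(\xi)$, the arcs in (1) satisfy

$$\|x(t)\|_\lambda+\|p(t)\|^*_\lambda\le c\qquad\text{for all }t\ge0 .$$

Consequently, with $N=N(x)$, for all $x$ and $d$,

$$|\nabla V(x)\cdot d|\le cN^2|d|_Z+c\,(N+N^{2-1/n})|d|. \tag{13}$$

*Proof:* In this proof, let $\lambda$ instead be the least number in $[1,\infty)$ for which

$$\sup_{t\ge0}\max\{\|x(t)\|_\lambda,\|p(t)\|^*_\lambda\}\le1. \tag{14}$$

It exists because the arcs are bounded. We must show that $\lambda\le c(1+N(\xi))$.

Otherwise $\lambda/(1+N(\xi))\to\infty$ along a sequence of initial states. Then $\lambda\to\infty$, $\|\xi\|_\lambda\to0$, and (14) is eventually an equality. All $o(\cdot)$ terms refer to this sequence and are uniform in $t$. We have $|x^0|\le c(|\xi|+1)=o(\lambda)$ and $|p^0|\le\lambda=o(\lambda^2)$.

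We prove by induction on $k$ that $\|x^k\|_\lambda+\|p^k\|^*_\lambda=o(1)$. Assume this for all smaller sizes and put $T=\lambda^{1/k}$. Let $x^+,p^+$ be the parts of $x,p$ in the critical blocks of size at least $k$. The remaining parts are $o(\lambda)$ and $o(\lambda^2)$, respectively. Hence

$$\frac d{dt}(x^+\cdot p^+)=Bu\cdot p^++x^+\cdot Gx=u\cdot B^Tp+x\cdot Gx+o(\lambda^2). \tag{15}$$

With averages over $[t,t+T]$, set

$$\Phi(t)=-\frac{x^+(t)\cdot p^+(t)}{\lambda^2T},\qquad E(t)=\lambda^{-2}\langle u\cdot B^Tp+x\cdot Gx\rangle .$$

Since $u\cdot B^Tp\ge\rho(B^Tp)\ge0$, we have $0\le E\le c$ and

$$\Phi(t)-\Phi(t+T)=E(t)+o(1),\qquad \Phi(t')\le\Phi(t)+o(1)\ \text{ for }t'\in[t,t+T]. \tag{16}$$

Because $0\in\operatorname{int}U$, we have $|q|\le c(\rho(q)+1)$. Thus (6) gives $\langle|x|^2\rangle\le c(\lambda^2E+1)$ and $\langle|p|\rangle\le c(\lambda^2E+\lambda)$. By (8) and (9), for each fixed $\theta\in(0,1]$,

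$$\|p^k(t)\|^*_\lambda\le cE(t)^{1/2}+o(1),\qquad \|x^k(t)\|_\lambda\le c\theta^{-k}E(t)^{1/2}+c\theta+o(1). \tag{17}$$

By (5), blocks of size greater than $k$ contribute $o(1)$ to $\Phi$. So $|\Phi(t)|\le cE(t)^{1/2}+o(1)$. Together with (16), this shows that $\Phi(t)=o(1)$ at every $t$ where $\Phi(t)\le\Phi(t+T)$.

Now $\Phi(0)=o(1)$, and $\Phi(t)\to0$ as $t\to\infty$. If $\Phi$ takes negative values, the last observation applies at a minimizer, so its minimum is $o(1)$. If $\Phi$ takes positive values, let $t$ be a maximizer. Either $t<T$, or the observation applies at $t-T$. In both cases (16) gives $\Phi(t)\le o(1)$.

Thus $\Phi=o(1)$, and then $E=o(1)$ by (16). Since $\theta$ is arbitrary, (17) completes the induction.

It follows that $|x|=o(\lambda)$. The part $p^0$ is a bounded solution of an antistable linear equation forced by $(Gx)^0$, so $|p^0|=o(\lambda)$ as well. The left side of (14) is therefore $o(1)$, a contradiction.

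At $t=0$ the bound just proved gives (13) for $N\ge1$. For $N\le1$, use $|\nabla V(x)|\le c|x|$. ■

For a solution of (10) and times $t_0\le t_1$, write

$$J=\int_{t_0}^{t_1}\ell(x,u)\,dt+V(x(t_1)).$$

*Lemma 3.2 (Integral Estimate):* If $|d(t)|_Z\le1$ and $|d(t)|\le D$, then

$$\int_{t_0}^{t_1}N(x)^2dt\le cJ+c\,(D^2+D^{2n})(t_1-t_0).$$

*Proof:* Continue the solution optimally after $t_1$, with $d=0$. By (6),

$$\int_{t_0}^\infty|x|^2dt\le cJ+cD^2(t_1-t_0).$$

Let $x^\sharp(t)=\sup_{T>0}T^{-1}\int_t^{t+T}|x|$. Taking $T=\max\{1,D,x^\sharp(t)^{1/k}\}$ in (7) gives $|x^k_j(t)|\le cT^j$. Hence $|x^k_j|^{k/j}\le c(1+D^n+x^\sharp)$.

Where $|x|\le1$ we have $N(x)\le c|x|$. So at all times

$$N(x)\le c\,(|x|+x^\sharp+D^n).$$

The Hardy–Littlewood maximal inequality in $L^2[t_0,\infty)$ finishes the proof. ■

Input-to-state stability and the classes $\mathcal{KL}$ and $\mathcal K_\infty$ are understood as in [16].

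*Theorem 3.3 (Disturbances):* There exist $\delta>0$, $\beta\in\mathcal{KL}$, and $\gamma\in\mathcal K_\infty$ with the following property. If a solution of (10) satisfies $|d|_Z\le\delta$ and $\Gamma(x,u)\le\delta N(x)^2+w$ almost everywhere, for a constant $w\ge0$, then

$$|x(t)|\le\beta(|\xi|,t)+\gamma(\|d\|_\infty+w)\qquad\text{for all }t\ge0 .$$

In particular, if $|d|_Z\le\delta$, this holds for $u=F(x)$ with $w=0$, and for $u=\nabla\rho(-B^T\nabla V(x)+v)$ with $w=c\|v\|_\infty^2$.

*Proof:* Let $\delta\le1$, $D=\|d\|_\infty$, and $W=w+D^2+D^{2n}$. By (11), (13), and Young's inequality,

$$J\le V(x(t_0))+c\delta\int_{t_0}^{t_1}N(x)^2dt+c_\delta W(t_1-t_0).$$

Fix $\delta$ so small that Lemma 3.2 lets the integral be absorbed on the left. A second use of the lemma gives a constant $c_1\ge1$ such that

$$V(x(t_1))+\int_{t_0}^{t_1}|x|^2dt\le c_1V(x(t_0))+c_1W(t_1-t_0).$$

Given $t>0$, put

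$$r=\max\Big\{(2c_1W)^{1/2},\ \min\{|\xi|,(3c_1V(\xi)/t)^{1/2}\}\Big\}.$$

On any interval $[t_0,t_1]$ where $|x|\ge r$,

$$V(x(t_1))+\tfrac12r^2(t_1-t_0)\le c_1V(x(t_0)).$$

This rules out $|x|>r$ on all of $[0,t]$. Let $t_0$ be the last time in $[0,t]$ with $|x(t_0)|\le r$. Then $V(x(t))\le c_1\max_{|x|\le r}V(x)$, and the quadratic lower bound on $V$ gives the estimate. The last assertion follows from (12). ■

A restriction on $|d|_Z$ cannot be avoided. By (3), a disturbance $d^k_1=e^{S_kt}d_0$ with $|d_0|$ large makes $x^k_1$ unbounded under every control with values in $U$.

*Corollary 3.4 (Global Separation Principle):* Let $A-LC_0$ be Hurwitz, and control (10) by

$$u=F(\hat x),\qquad \dot{\hat x}=A\hat x+Bu+L(C_0x+e-C_0\hat x).$$

For $d=e=0$ the origin is globally asymptotically stable. There are $\delta'>0$ and $\gamma\in\mathcal K_\infty$ such that $\|d\|_\infty+\|e\|_\infty\le\delta'$ implies $\limsup_{t\to\infty}|x(t)|\le\gamma(\|d\|_\infty+\|e\|_\infty)$ for all initial states.

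*Proof:* The error $x-\hat x$ obeys a stable linear equation driven by $d$ and $e$. The estimate $\hat x$ obeys the optimal closed loop with disturbance $L(C_0(x-\hat x)+e)$. For small $\delta'$ this disturbance is eventually smaller than $\delta$, and it is always so if the initial error is also small. Apply Theorem 3.3 from that time on. ■

When measurement errors enter $F$ directly, (12) calls for a modulus of continuity of $\nabla V$ at infinity. Define

$$\bar h(\eta)=\lim_{T\to\infty}\frac1T\int_t^{t+T}h(B^Te^{-A^Ts}\eta)\,ds,\qquad\eta\in Z .$$

The integrand is almost periodic, so the limit is independent of $t$, and it is uniform in $t$ and in bounded sets of $\eta$. The function $\bar h$ is convex and positively homogeneous. By controllability it is positive for $\eta\neq0$. It is the large-amplitude average of the term $\rho(B^Tp)$ in the dual cost of [3].

*Assumption 3.5 (Unique Averaged Multiplier):* For every $k$ and every $\eta\in Z$, the function $\bar h$ has only one minimizer on $\eta+Z_k$.

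This assumption is in force only where stated. It holds if all critical blocks have the same size, because each $Z_k$ is then $Z$ or $\{0\}$. Section V gives other cases.

*Theorem 3.6 (Continuity of the Gradient at Infinity):* Under Assumption 3.5, for each $\varepsilon>0$ there is $\theta>0$ such that, with $\lambda=1+N(\xi)$,

$$\lambda\ge1/\theta,\quad\|\xi'-\xi\|_\lambda\le\theta\quad\Longrightarrow\quad|\nabla V(\xi')-\nabla V(\xi)|\le\varepsilon\lambda^2 .$$

*Proof:* Take a sequence with $\lambda\to\infty$ and $\|\xi'-\xi\|_\lambda\to0$. Let $(x,u,p)$ and $(x',u',p')$ solve (1) from $\xi$ and $\xi'$, and write $\Delta$ for their differences. Since $N(\xi')\le c\lambda$, Theorem 3.1 bounds the scaled norms of both solutions by $c$ for all time. In particular $\Delta p^0=O(\lambda)$. It suffices to prove, by induction on $k$, that $\|\Delta p^k(0)\|^*_\lambda\to0$. We may pass to subsequences.

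By (1) and (3), the functions

$$\lambda^{-j/i}e^{-S_it}x^i_j(t),\qquad\lambda^{(j-1)/i-2}e^{-S_it}p^i_j(t) \tag{18}$$

and their primed versions are Lipschitz with constant $c\lambda^{-1/i}$.

Assume the claim for sizes below $k$, and put $T=\lambda^{1/k}$. Split $x=x^++x^-$ and $p=p^++p^-$, with $x^+,p^+$ as in (15). We work on intervals $[0,sT]$. In $o(\cdot)$ terms the positive integer $s$ is fixed, and constants $c$ do not depend on $s$.

For $i<k$ the functions (18) vary by $o(1)$ on $[0,sT]$. Also $|\Delta x^0|\le c(|\xi'-\xi|+1)$. Hence $\Delta x^-=o(\lambda)$ and $\Delta p^-=o(\lambda^2)$ on this interval.

*Step 1: The states agree in the limit.* As in (15), and by monotonicity of $\nabla\rho$,

$$\frac d{dt}(\Delta x^+\cdot\Delta p^+)\ge\Delta x\cdot G\Delta x+o(\lambda^2).$$

Let $I(s)=\lambda^{-2}T^{-1}\int_0^{sT}|\Delta x|^2dt$. Integration, (5), and (6) give

$$I(s)\le c\|\Delta x^k(sT)\|_\lambda+o(1).$$

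Along a subsequence, $I(s)$ converges for every $s$. The limit $I_\infty$ is bounded and nondecreasing. Applying (9) to $\Delta x$ gives, for every $\theta\in(0,1]$,

$$I_\infty(s)\le c\theta^{-k}\big(I_\infty(s+1)-I_\infty(s)\big)^{1/2}+c\theta .$$

Let $s\to\infty$ and then $\theta\to0$. This shows that $I_\infty\equiv0$.

*Step 2: The dual states differ by a constant.* The functions

$$Y_j(\sigma)=\lambda^{(j-1)/k-2}e^{-S_k\sigma T}\Delta p^k_j(\sigma T)$$

are uniformly bounded and Lipschitz on $[0,\infty)$. They satisfy $Y_j'=-Y_{j+1}+r_j$, with $Y_{k+1}=0$ and $|r_j|\le c|\Delta x|/\lambda$. By Step 1, $r_j\to0$ locally in $L^1$.

A subsequence therefore converges, locally uniformly, to a bounded solution of the homogeneous chain. Such a solution is polynomial, so $Y_1$ is a constant $\zeta$ and $Y_j=0$ for $j\ge2$. It remains to show that $\zeta=0$.

*Step 3: The constant vanishes.* Let $\eta(t)\in Z$ have components $\lambda^{-2}e^{-S_it}p^i_1(t)$, so that

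$$p(t)=\lambda^2e^{-A^Tt}\eta(t)+o(\lambda^2).$$

Define $\eta'(t)$ from $p'$ in the same way, and assume that $\eta(0)\to\bar\eta$. On $[0,sT]$, both $\eta(t)$ and $\eta'(t)$ are within $o(1)$ of $\bar\eta+Z_k$. Let $\eta_*$ minimize $\bar h$ on this set. Averages are now taken over $[0,sT]$.

We have $u\cdot B^Tp=h(B^Tp)+O(1)$, and the Lipschitz constant of $\eta$ tends to $0$. Freezing $\eta$ on subintervals of large fixed length yields

$$\lambda^{-2}\langle Bu\cdot p\rangle=\langle\bar h(\eta)\rangle+o(1). \tag{19}$$

We bound the left side in two parts. First, $p^-=\lambda^2e^{-A^Tt}(\eta_*-\eta_*^+)+o(\lambda^2)$. The function $Bu\cdot e^{-A^Tt}\eta_*^+$ is the derivative of $x\cdot e^{-A^Tt}\eta_*^+$. The latter involves only the components $x^i_1$ with $i\ge k$, so it is bounded by $cT$. As $u\in U$, it follows that

$$\lambda^{-2}\langle Bu\cdot p^-\rangle\le\bar h(\eta_*)+c/s+o(1). \tag{20}$$

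Second, by (5) and the first equality in (15),

$$\langle Bu\cdot p^+\rangle\le c\lambda^2/s-\langle x^+\cdot Gx^-\rangle. \tag{21}$$

The last average is $o(\lambda^2)$. Indeed, $\langle|x^0|\rangle\le c(\lambda/T+1)=o(\lambda)$. By (18), each critical part has the form $x^i(t)=\lambda e^{At}a^i(t)+o(\lambda)$, where $a^i$ is bounded, has only the component $a^i_i$, and has Lipschitz constant $o(1)$. Freeze the $a^i$ as above and apply (4), in which the mean is also uniform over translates of the interval.

Combining (19)–(21),

$$\langle\bar h(\eta)-\bar h(\eta_*)\rangle\le c/s+o(1),$$

and the same holds for $\eta'$. Fix $\kappa>0$. By Assumption 3.5 and convexity, $\bar h-\bar h(\eta_*)$ has a positive lower bound on the part of $\bar\eta+Z_k$ at distance at least $\kappa$ from $\eta_*$.

Thus, for large $s$ and late terms of the sequence, each of $\eta(t)$ and $\eta'(t)$ is within $2\kappa$ of $\eta_*$ on more than half of $[0,sT]$. At some time both are, so $|\zeta|\le4\kappa$. Hence $\zeta=0$. ■

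*Theorem 3.7 (Measurement Errors, Delay, and Sampling):* Let Assumption 3.5 hold.

a) There exist $\delta>0$, $\beta\in\mathcal{KL}$, and $\gamma\in\mathcal K_\infty$ such that all solutions of $\dot x=Ax+BF(x+e)+d$ with $|d(t)|_Z\le\delta$ satisfy

$$|x(t)|\le\beta(|\xi|,t)+\gamma(\|e\|_\infty+\|d\|_\infty).$$

b) For each $\varepsilon>0$ there is $\tau_*>0$ with the following property. For every $\xi\in\mathbb R^n$ and every measurable $\tau$ with $0\le\tau(t)\le\min\{t,\tau_*\}$, the solution of $\dot x=Ax+Bu$, $u(t)=F(x(t-\tau(t)))$, converges to $0$ and satisfies

$$\int_0^t\ell(x,u)\,ds+V(x(t))\le(1+\varepsilon)V(\xi)\qquad\text{for all }t\ge0 .$$

Part b) includes sample-and-hold control with any sampling intervals not longer than $\tau_*$.

*Proof:* Given $\kappa>0$, there are $\theta,L>0$ such that

$$\|e\|_{1+N(x)}\le\theta\quad\Longrightarrow\quad\Gamma(x,F(x+e))\le\kappa N(x)^2+L|e|^2. \tag{22}$$

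For large $N(x)$ this follows from (12) and Theorem 3.6. For bounded $N(x)$ it follows from (12) and the local Lipschitz continuity of $\nabla V$.

a) Take $\kappa=\delta$ from Theorem 3.3. If the hypothesis of (22) fails, then $|x|\le(|e|/\theta)^n$, because $\|e\|_\lambda\le\lambda^{-1/n}|e|$. In that case local Lipschitz continuity bounds $\Gamma$ by a $\mathcal K_\infty$ function of $|e|$. So $\Gamma\le\delta N^2+\gamma_0(|e|)$ in all cases, for some $\gamma_0\in\mathcal K_\infty$, and Theorem 3.3 applies.

b) Let $\tau_*\le1$. The error $e(t)=x(t-\tau(t))-x(t)$ is

$$e(t)=(e^{-A\tau}-I)x(t)-\int_{t-\tau}^te^{A(t-\tau-s)}Bu(s)\,ds .$$

By (3), the operator norm of $A$ for $\|\cdot\|_\lambda$ is bounded uniformly in $\lambda\ge1$. Hence $\|e\|_{1+N(x)}\le c\tau_*$, and (22) applies when $\tau_*$ is small. The same formula gives

$$\int_0^t|e|^2ds\le c\tau_*^2\int_0^t(|x|^2+|u|^2)\,ds .$$

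By (11) and Lemma 3.2 on $[0,t]$, we obtain $J\le V(\xi)+c(\kappa+L\tau_*^2)J$. Choose first $\kappa$ and then $\tau_*$ small to get the stated bound. Finally, $x$ is square integrable by Lemma 3.2 and has a bounded derivative, so $x(t)\to0$. ■

Large nonresonant disturbances, of the kind treated by dynamic feedback in [12], are covered as well.

*Corollary 3.8 (Nonresonant Disturbances):* Let Assumption 3.5 hold. Let $d=d'+d''$ with both terms bounded and $|d'|_Z\le\delta$. Suppose that $\int_0^te^{-\mathrm i\omega s}d''(s)\,ds$ is bounded for every eigenvalue $\mathrm i\omega$ of $A$. Then the solutions of $\dot x=Ax+BF(x)+d$ have an ultimate bound independent of $\xi$.

*Proof:* Put $e^k_1(t)=\int_0^te^{S_k(t-s)}(d'')^k_1(s)\,ds$, and let the other components of $e$ vanish. Then $e$ is bounded. The function $x-e$ solves the system of Theorem 3.7 a) with error $e$ and the bounded disturbance $d+Ae-\dot e$, whose critical component is that of $d'$. ■

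## IV. Loss of Robustness

Consider two integrator chains of lengths $k<m$ that share an input budget:

$$\dot y_1=a,\quad\dot y_j=y_{j-1}\ (2\le j\le k),\qquad\dot z_1=b,\quad\dot z_j=z_{j-1}\ (2\le j\le m), \tag{23}$$

with $|a|+|b|\le1$ and $\ell=\frac12(y_k^2+z_m^2+a^2+b^2)$. Here $\bar h$ is the maximum norm on $\mathbb R^2$, so Assumption 3.5 fails.

We show that when the short chain is far from the origin, a fixed deviation of the long chain can take the entire input.

*Lemma 4.1 (Priority of the Long Chain):* There is $M_0=M_0(k,m)>0$ with the following property. Fix $y_1,\dots,y_{k-1}$, and fix $z$ with $z_1>0$ and $z_2\ge0$. Put $M=z_2+z_1^2/2$. If $m\ge k+2$ or $M\ge M_0$, then

$$F(y,\pm z)=(0,\mp1)\qquad\text{for all sufficiently large }y_k .$$

*Proof:* By symmetry it suffices to treat $(y,z)$. Write $y_k=\lambda$. Constants depend only on $k$ and $m$, while the meaning of "large $\lambda$" may depend on the fixed coordinates.

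Along the optimal process from $(y,z)$, let $\pi=\partial V/\partial y_1$ and $g_j=\partial V/\partial z_j$. By (1), $\dot g_j=-g_{j+1}$ for $j<m$, and $\dot g_m=-z_m$. The control is the projection of $-(\pi,g_1)$ onto $\{|a|+|b|\le1\}$. Therefore

$$b\ne0\quad\Longrightarrow\quad bg_1<0\ \text{ and }\ |g_1|>|\pi|-1, \tag{24}$$

and the control is $(0,-1)$ if $g_1\ge|\pi|+1$. Suppose, for a contradiction, that $g_1(0)<|\pi(0)|+1$ for arbitrarily large $\lambda$.

By Theorem 3.1, $|\pi|+|g_1|\le c\lambda^2$ and $|\dot\pi|\le c\lambda^{2-1/k}$ at all times, and the other components of $\nabla V$ are $o(\lambda^2)$. Differentiating $z\cdot g$ gives

$$z(0)\cdot g(0)=\int_0^\infty(z_m^2+|b||g_1|)\,dt\ge0, \tag{25}$$

so $g_1(0)\ge-o(\lambda^2)$. Equation (2) gives $\max\{|\pi(0)|,|g_1(0)|\}\ge\lambda^2/2-o(\lambda^2)$. Hence $\pi_0:=|\pi(0)|-1\ge\lambda^2/3$. With $T_0=c_2\lambda^{1/k}$ and $c_2$ small, we then have $|\dot\pi|\le\pi_0/T_0$.

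Define $T$, $E_0$, and $E$ by

$$MT^{2m-2}=\lambda^2,\qquad E_0=\frac{M\lambda^2}T=M^2T^{2m-3},\qquad EE_0=\int_0^\infty z_m^2\,dt+\lambda^2\int_0^Tb_+\,dt,$$

where $b_+=\max\{b,0\}$. The ratio $\vartheta=T/T_0$ tends to $0$ if $m\ge k+2$, and it equals $c_2^{-1}M^{-1/(2m-2)}$ if $m=k+1$. By the choice of $M_0$, we may assume that $\vartheta$ is below any prescribed constant.

Integrating $z_j=z_m^{(m-j)}$ by parts against a nonnegative bump function shows that every interval of length $L$ contains a point where

$$|z_j|\le cL^{j-m-1/2}\,MT^{m-3/2}E^{1/2}. \tag{26}$$

*Step 1: $E$ is bounded below.* Since $|b|\le1$, we have $z_2(t_0)\ge M$ at the time $t_0=z_1(0)$. For large $\lambda$, $t_0<T/4$. By (26) there are $t_1\in[T/4,T/2]$ and $t_2\in[3T/4,T]$ at which $|z_2|\le cME^{1/2}$.

Suppose that $cE^{1/2}\le1/2$. Then $z_1\le-M/T$ somewhere in $[t_0,t_1]$, while $z_1\ge-8cME^{1/2}/T$ somewhere in $[t_1,t_2]$. On $[0,T]$, $z_1$ can increase by at most $\int_0^Tb_+\le EM/T$. So $1\le8cE^{1/2}+E$. In either case $E\ge c_3$ for a constant $c_3>0$.

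*Step 2: A lower bound from (25).* By (26), choose $t_*\in[T_0/2,T_0]$ with $|z_2(t_*)|\le cME^{1/2}$. On $[0,t_*]$ let $\varphi(t)=\pi_0(1-t/t_*)$. Then $0\le\varphi\le|\pi|-1$, and (24) gives

$$|b||g_1|\ge|b|\varphi=2b_+\varphi-b\varphi .$$

For $\vartheta\le1/4$ we have $2\varphi\ge\lambda^2/3$ on $[0,T]$. Integration by parts gives

$$-\int_0^{t_*}b\varphi\,dt=\pi_0z_1(0)-\frac{\pi_0}{t_*}\big(z_2(t_*)-z_2(0)\big)\ge\pi_0z_1(0)-c\vartheta E^{1/2}E_0 .$$

Insert these bounds in (25) and use $g_1(0)<\pi_0+2$. Since $E\ge c_3$ and $E_0\to\infty$, for small $\vartheta$ and large $\lambda$ we get

$$\sum_{j\ge2}z_j(0)g_j(0)\ge\Big(\frac E3-c\vartheta E^{1/2}\Big)E_0-2z_1(0)\ge\frac{EE_0}4. \tag{27}$$

*Step 3: The long chain is not braked.* By (8), at all times

$$|g_j|\le c\lambda^2T^{1-j}(1+E^{1/2}).$$

In (27), the term with $j=2$ is thus at most $cE_0(1+E^{1/2})$, and the others are $o(1)E_0(1+E^{1/2})$. It follows first that $E\le c$, and then that $z_2(0)g_2(0)\ge c_3E_0/5$. As $0\le z_2(0)\le M$, this gives

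$$g_2(0)\ge c_3\lambda^2/(5T).$$

The equation for $\dot g_2$ yields $|g_2(t)-g_2(0)|\le c(\lambda^2/T)(t/T)^{1/2}$ for $t\le T$. Hence $g_2\ge c_3\lambda^2/(10T)$ on $[0,c_4T]$, for a constant $c_4>0$. On the other hand, $|\dot\pi|\le c\vartheta\lambda^2/T$.

For small $\vartheta$, the function $g_1-|\pi|$ therefore decreases on $[0,c_4T]$ at a rate of at least $c_3\lambda^2/(20T)$, which tends to infinity. It starts below $1$, so it is below $-1$ after a time $o(1)$. By (24), $b\ge0$ from then until $c_4T$.

Thus $z_1\ge z_1(0)/2$ throughout $[0,c_4T]$. But (26) gives a point of this interval where $|z_1|\le cM/T$, and $M/T\to0$. This is a contradiction. ■

*Theorem 4.2 (Characterization):* Let $A$ have no eigenvalue with positive real part. The following are equivalent.

a) For all $B,C,Q,R,U$ satisfying Assumption 2.1, the system $\dot x=Ax+BF(x+e)$ is input-to-state stable with respect to $e$.

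b) All Jordan blocks of $A$ on the imaginary axis have the same size.

*Proof:* Condition b) implies Assumption 3.5, so Theorem 3.7 gives a).

For the converse, first consider (23). Let $z^*=(1,M_0,0,\dots,0)$ and $y=(0,\dots,0,\lambda)$. Let $b(t)$ alternate between $-1$ and $1$ on unit intervals. The long chain has a solution with $z(t+1)=-z(t)$, since its unit-time transition matrix does not have the eigenvalue $-1$. Put

$$e(t)=\big(0,\,-b(t)z^*-z(t)\big).$$

By Lemma 4.1, $F((y,z(t))+e(t))=(0,b(t))$ for all large $\lambda$. So $(y,z(t))$ is a closed-loop solution. Its norm is never below $\lambda$, while $e$ is bounded and independent of $\lambda$. Input-to-state stability fails.

Now let $A$ have critical blocks of sizes $k<m$, with eigenvalues $\mathrm i\omega$ and $\mathrm i\omega'$. Write them as in (23), with the added terms $\mathrm i\omega y_j$ and $\mathrm i\omega'z_j$. Use complex scalars for a chain and its input if its frequency is nonzero. Take the constraint and cost of (23), with moduli. On the remaining coordinates take $B=C=Q=R=I$ and an independent unit ball constraint. Assumption 2.1 holds, and the remaining coordinates decouple and can be kept at $0$.

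Multiplying $(y,a)$ by $e^{-\mathrm i\omega t}$ and $(z,b)$ by $e^{-\mathrm i\omega't}$ removes the frequencies and preserves the cost and the constraint. Taking real parts then preserves admissibility and does not increase the cost. So at real states $F$ is the optimal feedback of (23). Moreover, $F$ commutes with multiplication of either chain by a scalar of modulus one.

In the solution constructed above, multiply $y$ by $e^{\mathrm i\omega t}$, and multiply $z$, $b$, and $e$ by $e^{\mathrm i\omega't}$. The result contradicts a). ■

## V. Examples

Suppose that $\eta$ and $\eta'$ both minimize $\bar h$ on the same coset of $Z_k$, and put $q(t)=B^Te^{-A^Tt}\eta$ and $q'(t)=B^Te^{-A^Tt}\eta'$. The nonnegative almost periodic function $h(q)+h(q')-h(q+q')$ has mean zero, so it vanishes. If $U$ is a product of intervals or a Euclidean ball centered at $0$, this implies

$$q_i(t)q'_i(t)\ge0\qquad\text{for all }i\text{ and }t. \tag{28}$$

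*Example 5.1 (One Integrator Chain With Undamped Modes):* Let $U$ be such a product or ball. Suppose that $\dim\ker A\le1$ and that the nonzero imaginary eigenvalues are semisimple. This covers a single rigid mode with undamped flexible modes, and the Clohessy–Wiltshire equations of relative orbital motion. We claim that Assumption 3.5 holds.

The only nontrivial case is $Z_k=\ker A^T\neq\{0\}$. Two distinct minimizers would give $q=f+s\nu$ and $q'=f+s'\nu$, where $s<s'$, the vector $\nu\ne0$ is constant, and $f$ has mean zero.

By (28), whenever $\nu_i\ne0$ the continuous function $-f_i/\nu_i$ avoids $(s,s')$. It is therefore always at most $s$, which forces $s\ge0$, or always at least $s'$, which forces $s'\le0$. The same alternative must hold for all such $i$. In the first case $h(q')>h(q)$ at all times, and in the second $h(q')<h(q)$. Either contradicts $\bar h(\eta)=\bar h(\eta')$.

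So Theorem 3.7 applies to these plants, for all admissible weights.

*Example 5.2 (Single Input, Independent Frequencies):* Let there be one input, let $A$ be invertible, and let the distinct positive frequencies of its critical blocks be rationally independent. The block sizes are arbitrary. Again Assumption 3.5 holds.

If the coset is $Z_k$ itself, its only minimizer is $0$. Otherwise, since each eigenvalue has one block, $q$ and $q'$ share a harmonic of amplitude $r>0$. By (28) and Kronecker's theorem,

$$(r\cos\phi+f(\psi))(r\cos\phi+f'(\psi))\ge0$$

for all angles $\phi,\psi$. Here $f$ and $f'$ are trigonometric polynomials of mean zero in the remaining angles $\psi$. Hence $f=f'$ on the nonempty open set where $|f|<r$, and so everywhere. Controllability gives $\eta=\eta'$.

*Example 5.3 (No Sampling Period Is Short Enough):* Consider

$$\ddot y=\tfrac12(u_1+u_2),\qquad z^{(4)}=\tfrac12(u_1-u_2),\qquad|u_1|\le1,\ |u_2|\le1,$$

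with output $(y,z)$, $Q=I$, and $R=\frac12I$. This is (23) with $k=2$ and $m=4$, and we use its coordinates.

Fix any sampling period $\tau>0$. Let $z^*$ be the unique state of the long chain that $b=-1$ carries to $-z^*$ in time $\tau$. Then $z^*_1=\tau/2$ and $z^*_2=0$. By Lemma 4.1 there is $\lambda_0$ such that

$$F\big((1,\lambda),\pm z^*\big)=(0,\mp1)\qquad\text{for all }\lambda\ge\lambda_0 .$$

Start the sample-and-hold loop at $((1,\lambda_0),z^*)$. At the sampling instants the long chain alternates between $z^*$ and $-z^*$, and $a\equiv0$. Therefore

$$y_2(t)=\lambda_0+t\to\infty .$$

The same arc solves the unsampled loop with the measurement error $e(t)=(0,z(i\tau)-z(t))$ on $[i\tau,(i+1)\tau)$. Its amplitude is $O(\tau)$ as $\tau\to0$. Thus every sampling period, and measurement errors of arbitrarily small amplitude, lead to unbounded solutions.

By Theorem 3.3, the same feedback tolerates small additive disturbances globally. By Corollary 3.4, it also tolerates small measurement errors globally once they pass through an observer.
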